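# The Statistical Limit of Offline Reinforcement Learning with Linear Representation: What Trajectories Provide and When Variance Information Helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with a linear representation has variance-weighted upper bounds that are tight on particular families of instances, but its minimax sample complexity has remained unknown. We determine it under the standard feature coverage assumption. Consider time-inhomogeneous linear MDPs with dimension $d$, horizon $H$ and $A$ actions, and logged episodes whose feature covariance is at least $\kappa I$. For every accuracy $\epsilon\le cH$, the number of episodes needed to learn an $\epsilon$-optimal policy is

$$\widetilde\Theta\left(\frac{H^3}{\kappa\,\epsilon^2}\cdot\min\Big\{\frac1\kappa,\ dH,\ H\log A\Big\}\right).$$

The first two terms are attained by plain least-square value iteration, without variance weights, pessimism or data splitting. The third is attained by a recursive algorithm that removes the statistical dependence between time steps at logarithmic cost. This algorithm also satisfies the variance-weighted instance-dependent bound at every sample size, with $\sqrt{\min\{d,\log A\}}$ in place of $\sqrt d$. We prove that the factor $H^4/\kappa$ in its higher order term is necessary, which answers a question of Yin, Duan, Wang and Wang (2022) in the negative.

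## 1 Introduction

*Offline reinforcement learning* (offline RL) looks for a good policy using only $K$ episodes logged by a behavior policy. The linear MDP (Jin et al., 2020) is the basic model in which to ask how large $K$ must be when the state space is too large to enumerate.

Yin, Duan, Wang and Wang (2022) posed the problem of reaching the statistical limit of this model. They assumed that the feature covariance of the data has smallest eigenvalue $\kappa>0$ and proposed *variance-aware pessimistic value iteration* (VAPVI). Its guarantee has the leading term

$$\widetilde O(\sqrt d)\cdot\sum_{h=1}^H\mathbb E_{\pi^\star}\|\phi(s_h,a_h)\|_{\Lambda_h^{\star-1}},\tag{1}$$

where $\Lambda^\star_h$ is the covariance reweighted by the conditional variance of $V^\star_{h+1}$. Xiong et al. (2023) observed that the analysis implicitly needs independence across time steps, and proved (1) without it. Two basic issues remain.

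- **The sample complexity is unknown.** The bound (1) is matched from below on particular families only. The best known worst-case guarantee is $dH^4/(\kappa\epsilon^2)$ episodes. The improvement from $H^4$ to $H^3$, which motivates variance weighting, was derived from (1) only for tabular models.

- **The range of validity is unknown.** The two analyses require $K\gtrsim dH^{12}/\kappa^5$ and $K\gtrsim d^2H^6/\kappa$, respectively. Yin et al. ask whether $\kappa$ can be removed from the higher order terms.

This paper answers the following question.

> ***How many episodes does offline RL with a linear representation need, and from which sample size on is variance information usable?***

### 1.1 Related works

**Offline RL with tabular models.** The horizon dependence $H^3$ is optimal under uniform coverage (Yin, Bai and Wang, 2021) and under single-policy coverage (Xie et al., 2021). Li et al. (2024) reach the whole range of $\epsilon$. They decouple time steps by subsampling the visits to each state, which requires states to repeat.

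**Offline RL with linear representations.** Under feature coverage, pessimistic value iteration (Jin et al., 2021) needs $d^2H^4/(\kappa\epsilon^2)$ episodes. Zanette et al. (2021) save a factor $d$, and Golowich and Moitra (2024) treat linear Bellman completeness. These three works also allow partial coverage, which we do not study. Min et al. (2021) introduced variance weights for offline policy evaluation.

**Horizon dependence with function approximation.** The rate $d^2H^3/\epsilon^2$ is known for small $\epsilon$ with online access (He et al., 2023; Agarwal et al., 2023) or a simulator (Kitamura et al., 2023). These results use variance-weighted regression and choose their own data. For general function classes, Xi and Xie (2026) show that i.i.d. offline transitions cost a factor $H$ more than a simulator.

**Techniques we build on.**

- Lemma B.1 adapts the law of total variance (Azar et al., 2013) to the behavior policy. The same telescoping appears in horizon-free analyses (Zhang, Du and Ji, 2020; Zhang et al., 2024).
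- Algorithm 1 builds on variance-reduced value iteration (Sidford et al., 2018) and the reference-advantage decomposition (Xie et al., 2021; Xiong et al., 2023). Predicting and correcting on time blocks is similar in spirit to the parareal method (Lions et al., 2001).
- Using independence to replace $d$ by $\log A$ goes back to Auer (2002).
- Our hard instances combine the hypercube actions of Zhou et al. (2021) and Zanette et al. (2021) with two exit rates, a device also used by Xi and Xie (2026).

### 1.2 Our contribution

We give matching upper and lower bounds in $d$, $H$, $A$, $\kappa$ and $\epsilon$ (Corollary 3.4). The table lists $\epsilon^2$ times the number of episodes, up to logarithms.

| | General $\kappa$ | $\kappa\asymp1/d$ |
|---|---|---|
| Jin et al. (2021) | $d^2H^4/\kappa$ | $d^3H^4$ |
| Zanette et al. (2021), Xiong et al. (2023) | $dH^4/\kappa$ | $d^2H^4$ |
| This paper, upper and lower bound | $\frac{H^3}{\kappa}\min\{\frac1\kappa,dH,H\log A\}$ | $\min\{d^2H^3,\ dH^4\log A\}$ |

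Two new tools give the upper bounds. The first is a chaining argument over whole sequences of value functions, whose entropy at scale $\Delta$ is only $\widetilde O(dH/\Delta)$. The second is a recursive sample splitting scheme that avoids the usual loss of a factor $H$.

We also prove (1) with no condition on $K$, with $\sqrt{\min\{d,\log A\}}$ in place of $\sqrt d$, and with higher order term $\widetilde O(\min\{d,\log A\}H^4/(\kappa K))$ (Theorem 3.2). The dependence of this term on $H$ and $\kappa$ is optimal when $\kappa\le1/H$ (Theorem 3.5).

## 2 Preliminaries

### 2.1 Problem settings

**Linear MDPs.** An episodic MDP has state space $\mathcal S$, at most $A\in[2,\infty]$ actions, horizon $H$, initial distribution $d_1$, kernels $P_h$ and rewards $r_h\in[0,1]$. We write $x=(s,a)$. The MDP is *linear* if, for a known map $\phi$ into the unit ball of $\mathbb R^d$,

$$P_h(\cdot\mid x)=\langle\phi(x),\nu_h(\cdot)\rangle,\qquad r_h(x)=\langle\phi(x),\theta_h\rangle .$$

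Here $\theta_h$ is an unknown vector and $\nu_h$ is an unknown vector of finite signed measures. We call a function *linear* if it has the form $\phi^\top w$. Thus $P_hf$ is linear for every bounded $f$.

Our upper bounds need no norm condition on $\theta_h$ or $\nu_h$. Our hard instances satisfy the usual ones, $\|\theta_h\|_2\le1$ and $\sum_{s}\|\nu_h(s)\|_2\le\sqrt d$. We assume throughout that maxima over actions are attained and measurable.

**Values.** Policies are Markov and may be randomized. We use the standard notation $V_h^\pi$, $V_h^\star$, $v^\pi=\mathbb E_{d_1}V_1^\pi$ and $v^\star=v^{\pi^\star}$. We write $\mathrm{Var}_h(f)=P_hf^2-(P_hf)^2$.

**Offline learning setting.** The learner receives $K$ independent trajectories $(x_h^\tau,r_h^\tau,s^\tau_{h+1})_{h\le H}$ from an unknown behavior policy $\mu$. Rewards are deterministic, as in Xiong et al. (2023). They can be read off exactly once the observed features span $\mathbb R^d$ at every step. By Lemma E.1, this has probability at least $1-\delta/2$ whenever our bounds are nontrivial. We therefore describe the algorithms with $r$ known.

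### 2.2 Assumptions

**Assumption 2.1 (Feature coverage).** For every $h$, $\ \Sigma_h:=\mathbb E_\mu[\phi(x_h)\phi(x_h)^\top]\succeq\kappa I$.

This is the assumption of Yin et al. (2022) and Xiong et al. (2023). Taking traces gives $d\le1/\kappa$. Define

$$\sigma_h^{\star2}=\max\{1,\mathrm{Var}_h(V^\star_{h+1})\},\qquad \Lambda_h^\star=K\,\mathbb E_\mu\Big[\frac{\phi(x_h)\phi(x_h)^\top}{\sigma_h^{\star2}(x_h)}\Big],\qquad \mathcal I(\pi)=\sum_{h=1}^H\mathbb E_\pi\|\phi(x_h)\|_{\Lambda_h^{\star-1}}.$$

This $\Lambda_h^\star$ is the population version of the matrix in (1). It satisfies $\Lambda_h^\star\succeq(\kappa K/H^2)I$.

For a failure probability $\delta\in(0,1)$, put

$$\iota=\log\frac{4HK}{\kappa\delta},\qquad m=\min\{d,\log A\},\qquad \varepsilon(k)=\sqrt{\frac{H^3}{\kappa K}\min\Big\{\frac1\kappa,\,kH\Big\}} .$$

The letters $c$ and $C$ denote positive universal constants.

## 3 Algorithms

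A batch of trajectories defines the least-square estimate

$$\widehat P_hf=\phi^\top G_h^{-1}\sum_\tau\phi(x_h^\tau)f(s_{h+1}^\tau),\qquad G_h=\sum_\tau\phi(x_h^\tau)\phi(x_h^\tau)^\top .$$

Inverses of singular matrices are read as pseudo-inverses.

**Motivation.** In tabular models, the error at $x$ depends on the variance at $x$, and these variances are summed along the target policy. In linear models, the error at $x$ depends on the variances at the data points, so that argument fails. However, $V_h^\star(s_h)$ is a bounded supermartingale under *every* policy. Its expected total variance along a logged trajectory is therefore $O(H^2)$, however poor $\mu$ is. Unweighted regression benefits from this automatically.

### 3.1 Least-square value iteration on trajectories

*Least-square value iteration* (LSVI) uses all $K$ trajectories at every step. It sets $\widehat V_{H+1}=0$, computes

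$$\widehat Q_h=r_h+\widehat P_h\widehat V_{h+1},\qquad \widehat V_h=\max_a\widehat Q_h(\cdot,a),$$

and returns the greedy policy $\widehat\pi$.

**Theorem 3.1.** *Under Assumption 2.1, for every $K$, with probability at least $1-\delta$, LSVI satisfies*

$$\max_h\|V_h^\star-V_h^{\widehat\pi}\|_\infty\le C\iota^{3/2}\,\varepsilon(d).$$

*On the same event, the bound holds simultaneously for all linear reward functions with values in $[0,1]$.*

The proof uses only linear Bellman completeness, meaning that $P_h\max_af(\cdot,a)$ is linear for every linear $f$.

### 3.2 Recursive variance-aware pessimistic value iteration

To replace $d$ by $\log A$, we avoid union bounds over value functions by making each regression target independent of its batch. Giving each time step its own batch would lose a factor $H$. Instead, we first predict the targets on a whole block of steps, and then use one batch for the block.

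A *task* on an interval $I=\{h_0,\dots,h_1\}$ consists of offsets $(F_h)_{h\in I}$, anchors $(U_{h+1})_{h\in I}$ and a terminal function $W$. The *values* of $Q=(Q_h)_{h\in I}$ are $V^Q_h=\max_aQ_h(\cdot,a)$ and $V^Q_{h_1+1}=W$. The task is to solve

$$Q_h=F_h+P_h(V^Q_{h+1}-U_{h+1}),\qquad h\in I.\tag{2}$$

To *open a batch* means to take trajectories not used so far and form $\widehat P_h$ from them. Set

$$p=10(m+\iota),\qquad\bar\varepsilon=H^2\sqrt{p\iota/(\kappa K)} .$$

The universal constants $C_1,C_2$ are large and $c_0$ is small.

**Algorithm 1: Solve$(I,F,U,W)$**

1. If $I=\{h\}$, open a batch of size $\lceil C_1p/\kappa\rceil$ and return $Q_h=F_h+\widehat P_h(W-U_{h+1})$.
2. Otherwise, cut $I$ into at most four consecutive blocks of length at most $\lceil|I|/4\rceil$. For each block $B$, from last to first:
   - *Predict.* Let $\widetilde V$ be the values of Solve$(B,F,U,W)$.
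   - *Re-anchor.* Open a batch of size $\lceil C_1|B|^2p/\kappa\rceil$. For $h\in B$, set $F'_h=F_h+\widehat P_h(\widetilde V_{h+1}-U_{h+1})$.
   - *Correct.* Set $(Q_h)_{h\in B}=$ Solve$(B,F',\widetilde V,W)$.
   - Replace $W$ by $\max_aQ_{\min B}(\cdot,a)$.
3. Return $(Q_h)_{h\in I}$.

**Algorithm 2: Recursive VAPVI** (input: the data, $\kappa$, $\delta$)

1. If $\bar\varepsilon>c_0H$, return any policy. Otherwise set $U=0$ and $J=\lceil\log_2K\rceil$.
2. Repeat $J$ times: open a batch of size $\lfloor K/(8J)\rfloor$, set $F_h=r_h+\widehat P_hU_{h+1}$, compute $Q=$ Solve$([H],F,U,0)$, and replace $U$ by $V^Q$.
3. If $\bar\varepsilon>c_0$, return the greedy policy of $Q$. Otherwise clip $U$ to $[0,H]$.
4. Open a batch of size $\lfloor K/4\rfloor$ and set
$$\widehat\sigma_h^2=\max\big\{1,\ \widehat P_hU_{h+1}^2-(\mathrm{clip}_{[0,H]}\widehat P_hU_{h+1})^2\big\}.$$
5. Open a batch of size $\lfloor K/4\rfloor$ and set
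$$\widehat\Lambda_h=\sum_\tau\frac{\phi(x_h^\tau)\phi(x_h^\tau)^\top}{\widehat\sigma_h^2(x_h^\tau)},\qquad\widehat w_h=\widehat\Lambda_h^{-1}\sum_\tau\frac{\phi(x_h^\tau)U_{h+1}(s_{h+1}^\tau)}{\widehat\sigma_h^2(x_h^\tau)},\qquad\Gamma_h=C_2\sqrt p\,\|\phi\|_{\widehat\Lambda_h^{-1}}.$$
6. Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, open a batch of size $\lfloor K/(4H)\rfloor$ and set
$$\widehat Q_h=r_h+\phi^\top\widehat w_h-\Gamma_h+\widehat P_h(\widehat V_{h+1}-U_{h+1}),\qquad\widehat V_h=\max_a\widehat Q_h(\cdot,a).$$
7. Return the greedy policy of $\widehat Q$.

Steps 4 and 5 are the variance estimate and weighted regression of VAPVI, applied to the anchor $U$. Each transition enters at most two regressions, so the algorithm performs $O(KH)$ maximizations over actions.

**Theorem 3.2.** *Under Assumption 2.1, for every $K$, with probability at least $1-\delta$, Algorithm 2 satisfies, for all policies $\pi$ simultaneously,*

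$$v^\pi-v^{\widehat\pi}\le C\min\left\{\sqrt{\frac{p\iota H^4}{\kappa K}},\ \ \sqrt p\;\mathcal I(\pi)+\frac{p\iota H^4}{\kappa K}\right\}.$$

### 3.3 Main result

Let $\mathfrak R_K=\inf_{\widehat\pi}\sup\mathbb E[v^\star-v^{\widehat\pi}]$. The supremum is over all linear MDPs with parameters $(d,H,A)$ and all behavior policies satisfying Assumption 2.1.

**Theorem 3.3 (Minimax lower bound).** *Let $d\ge20$, $H\ge2$, $A\ge5$ and $\kappa\le1/(100d)$. For every $K$, $\ \mathfrak R_K\ge c\min\{H,\varepsilon(m)\}$.*

For the matching upper bound, run LSVI if $1/\kappa\le mH$ and Algorithm 2 otherwise, with $\delta=1/(2K)$.

**Corollary 3.4 (The statistical limit).** *Under the conditions of Theorem 3.3, for every $K$, up to a factor $C\log^{3/2}(HK/\kappa)$,*

$$\mathfrak R_K\asymp\min\left\{H,\ \sqrt{\frac{H^3}{\kappa K}\min\Big\{\frac1\kappa,\ dH,\ H\log A\Big\}}\right\}.$$

The sample complexity is thus $H^3/(\kappa^2\epsilon^2)$ when $\kappa\ge1/(mH)$, and $mH^4/(\kappa\epsilon^2)$ otherwise.

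**Comparing to Yin et al. (2022).** Variance weights do not determine the minimax horizon exponent. Where $H^3$ is possible, unweighted LSVI attains it, and elsewhere no algorithm does. Moreover, (1) does not imply the minimax rate. At $\kappa\asymp1/d$, it can exceed $\varepsilon(d)$ by a factor $\sqrt{\min\{d,H\}}$, even with the expectation moved inside the norm (Appendix D.4). Variance weights remain useful on easy instances, as Theorem 3.2 shows.

**Comparing to Xiong et al. (2023).** Theorem 3.2 removes the condition $K\gtrsim d^2H^6/\kappa$. For polynomially many actions, it also removes the factor $\sqrt d$ from the leading term.

**Comparing to independent transitions.** Suppose the data at each step are drawn separately from an arbitrary distribution satisfying Assumption 2.1. Then $mH^4/(\kappa\epsilon^2)$ samples per step are necessary throughout the range of Theorem 3.3 (Appendix D.4). The branch $H^3/\kappa^2$ is therefore due to the trajectory structure.

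### 3.4 The higher order term must depend on $\kappa$

**Theorem 3.5.** *Assume the conditions of Theorem 3.3 and $\varepsilon(1)\le H$. There is a family of instances, each with $\mathcal I(\pi^\star)\le C\sqrt{\varepsilon(1)}$, on which every learner has worst-case expected suboptimality at least $c\,\varepsilon(1)$.*

*Consequently, let $\kappa\le1/H$ and $1\le M\le c\sqrt H$. If a learner satisfies*

$$\mathbb E[v^\star-v^{\widehat\pi}]\le M\,\mathcal I(\pi^\star)+R/K$$

*on all instances and for all $K\le H^4/\kappa$, then $R\ge cH^4/(M^2\kappa)$.*

For constant $d$ and polylogarithmic $M$, this matches Theorem 3.2. Any guarantee of the form (1) must pay $H^4/\kappa$, either in its higher order term or in a condition on $K$.

## 4 Proof Overview

**Theorem 3.1.** The LSVI iterates are exactly the optimal values of the true MDP under a perturbed reward. We bound the regression error uniformly over all such value sequences.

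Each sequence has total variance $O(H^2)$ under $\mu$. It is also determined to accuracy $\Delta$ by $O(H/\Delta)$ of its entries, because the Bellman operator is nonexpansive. A covering of each step separately ignores this and loses a factor $H$. In the chaining argument, an increment of size $\Delta$ costs $\Delta^2\cdot dH/\Delta\lesssim dH^2$ in squared norm. This is no more than the variance term $H^2/\kappa$.

**Theorem 3.2.** Algorithm 1 reduces the distance between the anchor and the solution of (2) by a constant factor. Predicting and correcting squares that factor, which pays for the errors accumulated over four blocks. The cost on $T$ steps obeys $N(T)\le8N(T/4)+O(T^2p/\kappa)$, so it is $O(T^2p/\kappa)$.

We measure errors in an $L_p$ norm over next states. Feature coverage dominates all next-state distributions by one measure, so only the actions need a union bound.

**Theorems 3.3 and 3.5.** The optimal policy survives by choosing correct signs at every step. The behavior policy tests the signs mostly through actions with a high exit rate, which are uninformative. It must itself survive to cover later steps. This limits the exit rate and produces the two regimes.

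For Theorem 3.5, we add a few plays of the optimal action. They have zero variance and make $\mathcal I(\pi^\star)$ small, but they are too few to identify that action.

## 5 Discussion and Conclusion

Under feature coverage, the minimax rate of offline RL in linear MDPs is now known up to logarithms at every sample size. For poor coverage and polynomially many actions, the variance-weighted bound becomes attainable, up to the higher order term, at about $H^4/\kappa$ episodes.

Several finer questions remain open.

- Our bounds on the higher order term differ by a factor $m$, and by a further factor $\kappa H$ when $\kappa>1/H$.
- Theorem 3.2 keeps the expectation outside the norm.
- We do not know whether LSVI itself attains the $\log A$ branch.

## References

- Agarwal, Jin, Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
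- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning.
- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math.
- Golowich, Moitra (2024). The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Jin, Yang, Wang (2021). Is pessimism provably efficient for offline RL? ICML.
- Kitamura et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs. ICML.
- Li, Shi, Chen, Chi, Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics.
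- Lions, Maday, Turinici (2001). Résolution d'EDP par un schéma en temps « pararéel ». C. R. Acad. Sci.
- Min, Wang, Zhou, Gu (2021). Variance-aware off-policy evaluation with linear function approximation. NeurIPS.
- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab.
- Sidford, Wang, Wu, Yang, Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Xi, Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Xie, Jiang, Wang, Xiong, Bai (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS.
- Xiong, Zhong, Shi, Shen, Wang, Zhang (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation. ICLR. arXiv:2205.15512.
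- Yin, Bai, Wang (2021). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. AISTATS.
- Yin, Duan, Wang, Wang (2022). Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. ICLR. arXiv:2203.05804.
- Zanette, Wainwright, Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS.
- Zhang, Du, Ji (2020). Nearly minimax optimal reward-free reinforcement learning. arXiv:2010.05901.
- Zhang, Lee, Chen, Du (2024). Horizon-free regret for linear Markov decision processes. ICLR.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT.

# Appendix

## A Notation List

| Symbol | Meaning |
|---|---|
| $\iota,\ m,\ p$ | $\log(4HK/(\kappa\delta))$, $\ \min\{d,\log A\}$, $\ 10(m+\iota)$ |
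| $\varepsilon(k)$ | $\sqrt{H^3\min\{1/\kappa,kH\}/(\kappa K)}$ |
| $\bar\varepsilon$ | $H^2\sqrt{p\iota/(\kappa K)}$ |
| $\phi_h^\tau$ | $\phi(x_h^\tau)$ |
| $\eta_h^\tau(f)$ | $f(s_{h+1}^\tau)-P_hf(x_h^\tau)$ |

We use two identities repeatedly. First, if $G_h$ is invertible and $P_hf$ is linear, then

$$(\widehat P_h-P_h)f=\phi^\top G_h^{-1}\sum_\tau\phi_h^\tau\,\eta_h^\tau(f).\tag{3}$$

Second, take any $Q=(Q_h)_{h\le H}$ with terminal value $0$, and put $\xi_h=Q_h-r_h-P_hV^Q_{h+1}$. Then $Q$ is the optimal $Q$-function for the reward $r+\xi$. Its greedy policy $\widehat\pi$ therefore satisfies

$$v^\pi-v^{\widehat\pi}\le\sum_h\big(\mathbb E_{\widehat\pi}\xi_h(x_h)-\mathbb E_\pi\xi_h(x_h)\big)\qquad\text{for every }\pi.\tag{4}$$

The same holds from any starting state and step.

## B Proof of Theorem 3.1

### B.1 Value sequences of perturbed rewards

Let $\mathcal V$ be the set of sequences $V=(V_1,\dots,V_{H+1})$ of the form

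$$V_{H+1}=0,\qquad Q_h=g_h+P_hV_{h+1},\qquad V_h=\max_aQ_h(\cdot,a),$$

where the $g_h$ are linear and $\sum_h\|g_h\|_\infty\le2H$. This set does not depend on the data.

Fix one such $g$ for each $V$, and put $b_h=\sum_{t\ge h}\|g_t\|_\infty$. Then $Q_h$ is linear and $\|Q_h\|_\infty\le b_h\le2H$. Write $\|V\|_\infty=\max_h\|V_h\|_\infty$.

**Lemma B.1 (Total variance).** *Every $V\in\mathcal V$ satisfies $\sum_h\mathbb E_\mu\mathrm{Var}_h(V_{h+1})(x_h)\le32H^2$.*

*Proof.* Let $Y_h=V_h+b_h\in[0,4H]$. For every action, $Y_h(s)\ge P_hY_{h+1}(s,a)\ge0$. Since $Y_{H+1}=0$, the sum equals

$$\sum_h\mathbb E_\mu\big[Y_{h+1}^2(s_{h+1})-(P_hY_{h+1})^2(x_h)\big]\le\sum_h\mathbb E_\mu\big[Y_h^2(s_h)-(P_hY_{h+1})^2(x_h)\big].$$

The right side is at most $8H\sum_h\mathbb E_\mu[Y_h(s_h)-Y_{h+1}(s_{h+1})]=8H\,\mathbb E\,Y_1(s_1)\le32H^2$. ∎

**Lemma B.2 (Entropy).** *For $0<\Delta\le4H$, there is a $\Delta$-net $\mathcal N\subseteq\mathcal V$ in $\|\cdot\|_\infty$ with*

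$$\log|\mathcal N|\le\frac{8H}\Delta\Big(\log(H+1)+d\log\big(1+16H/\Delta\big)\Big).$$

*Proof.* Call $h\in[H]$ a *checkpoint* of $V$ if $\lfloor4b_h/\Delta\rfloor\ne\lfloor4b_{h+1}/\Delta\rfloor$. There are at most $8H/\Delta$ checkpoints.

By the volume bound, the linear functions of sup norm at most $2H$ have a $\Delta/4$-net of size at most $(1+16H/\Delta)^d$. The *code* of $V$ lists its checkpoints and, for each of them, a net point nearest to $Q_h$. The number of codes obeys the stated bound.

Let $V$ and $V'$ have the same code. At each checkpoint, and at $H+1$, they differ by at most $\Delta/2$. For any other $h$, let $h'>h$ be the next checkpoint, or $H+1$ if there is none. Then $b_h-b_{h'}<\Delta/4$ for both sequences. By nonexpansiveness,

$$\|V_h-V'_h\|_\infty\le\|V_{h'}-V'_{h'}\|_\infty+\sum_{t=h}^{h'-1}\big(\|g_t\|_\infty+\|g'_t\|_\infty\big)\le\Delta .$$

Choose one sequence for each code that occurs. ∎

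### B.2 A uniform bound on the regression error

**Lemma B.3.** *Let $e_0=C_3\iota^{3/2}\varepsilon(d)$, where $C_3$ is a large universal constant, and suppose $e_0\le H$. With probability at least $1-\delta$, every $G_h$ is invertible and*

$$\sup_{V\in\mathcal V}\ \sum_h\|(\widehat P_h-P_h)V_{h+1}\|_\infty\le e_0 .$$

*Proof.* The hypothesis gives

$$K\ge8\iota\,\frac H\kappa\min\Big\{\frac1\kappa,dH\Big\}.\tag{5}$$

By Lemma E.1, $G_h\succeq\frac K2\Sigma_h$ for all $h$ with probability at least $1-\delta/2$.

For a sequence $D$ of bounded functions, define

$$Z^\tau(D)=\big(\Sigma_h^{-1/2}\phi_h^\tau\,\eta_h^\tau(D_{h+1})\big)_{h\le H}\in\mathbb R^{dH},\qquad S(D)=\sum_\tau Z^\tau(D).$$

Let $S_h(D)$ be the $h$-th block of $S(D)$. Since $\|\Sigma_h^{-1/2}\phi\|_2\le\kappa^{-1/2}$, identity (3) gives

$$\|(\widehat P_h-P_h)V_{h+1}\|_\infty\le\frac2{K\sqrt\kappa}\|S_h(V)\|_2.\tag{6}$$

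**Case 1: $1/\kappa\le dH$.** Here (5) and $d\le1/\kappa$ give $K\ge d^2H\iota$.

Let $\Delta_j=4H2^{-j}$, and let $j_*\le C\iota$ be the first index with $\Delta_{j_*}\le K^{-1/2}$. Take $\mathcal N_0=\{0\}$, and let $\mathcal N_j$ be the $\Delta_j$-net of Lemma B.2. For $V\in\mathcal V$, choose $V^j\in\mathcal N_j$ within $\Delta_j$ of $V$.

Fix a possible increment $D=V^j-V^{j-1}$, so that $\|D\|_\infty\le3\Delta_j$. The vectors $Z^\tau(D)$ are i.i.d. and centered, and they satisfy three bounds.

- By Lemma B.1 applied to $V^j$ and $V^{j-1}$, $\ \mathbb E\|Z^\tau(D)\|_2^2\le128H^2/\kappa$.
- Deterministically, $\|Z^\tau(D)\|_2\le6\Delta_j\sqrt{H/\kappa}$.
- The blocks of $Z^\tau(D)$ are martingale differences in $h$. So every unit vector $v=(v_h)_h$ satisfies
$$\mathbb E\langle v,Z^\tau(D)\rangle^2=\sum_h\mathbb E_\mu\big[(v_h^\top\Sigma_h^{-1/2}\phi)^2\,\mathrm{Var}_h(D_{h+1})\big]\le9\Delta_j^2 .$$

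Apply Lemma E.2 with $t=\log(2j_*|\mathcal N_j||\mathcal N_{j-1}|/\delta)\le CdH\iota/\Delta_j$. With probability at least $1-\delta/2$, all increments at all levels satisfy

$$\|S(D)\|_2\le C\Big(H\sqrt{K/\kappa}+\sqrt{KdH\Delta_j\iota}+dH^{3/2}\iota/\sqrt\kappa\Big)\le CH\sqrt{K\iota/\kappa}.$$

The last step uses $d\le1/\kappa$, $\Delta_j\le2H$ and $K\ge d^2H\iota$.

The remainder satisfies $\|S(V-V^{j_*})\|_2\le2K\Delta_{j_*}\sqrt{H/\kappa}\le2\sqrt{KH/\kappa}$. Since $S$ is linear, summing over levels gives

$$\sup_{V\in\mathcal V}\|S(V)\|_2\le CH\iota^{3/2}\sqrt{K/\kappa}.$$

By (6) and $\sum_h\|S_h\|_2\le\sqrt H\|S\|_2$, the total error is at most $C\iota^{3/2}H^{3/2}/(\kappa\sqrt K)$.

**Case 2: $1/\kappa>dH$.** Here (5) gives $K\ge d\iota/\kappa$, and we treat each $h$ separately.

The possible functions $V_{h+1}$ have a $\sqrt{\kappa/K}$-net of logarithmic size at most $Cd\iota$. For a net point, the $h$-th block of $Z^\tau$ has second moment at most $4H^2d$, norm at most $4H/\sqrt\kappa$, and directional variance at most $4H^2$. Lemma E.2 with $t=Cd\iota$ gives, with probability at least $1-\delta/2$ and for all $h$ and $V$,

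$$\|S_h(V)\|_2\le C\big(H\sqrt{Kd\iota}+Hd\iota/\sqrt\kappa\big)+2\sqrt K\le CH\sqrt{Kd\iota}.$$

By (6), the total error is at most $CH^2\sqrt{d\iota/(\kappa K)}$.

In both cases $C$ does not depend on $C_3$, so the lemma follows. ∎

### B.3 Completing the proof

If $e_0>H$, the theorem is trivial. Otherwise, work on the event of Lemma B.3, which does not involve $r$. The functions $\xi_h=(\widehat P_h-P_h)\widehat V_{h+1}$ are linear.

We show by backward induction that $\sum_{t\ge h}\|\xi_t\|_\infty\le e_0$. Suppose this holds for $h+1$. Put $g_t=r_t+\xi_t$ for $t>h$ and $g_t=0$ for $t\le h$. Then $\sum_t\|g_t\|_\infty\le H+e_0\le2H$. So $g$ defines a sequence $V\in\mathcal V$, and $V_t=\widehat V_t$ for all $t>h$. Lemma B.3 applied to $V$ gives the claim for $h$.

Finally, (4) gives $\|V_h^\star-V_h^{\widehat\pi}\|_\infty\le2e_0$ for every $h$. ∎

## C Proof of Theorem 3.2

If $\bar\varepsilon>c_0H$, the theorem is trivial. So we assume $\bar\varepsilon\le c_0H$, that is,

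$$K\ge c_0^{-2}H^2p\iota/\kappa.\tag{7}$$

The constant $c_0$ is chosen after $C_1$ and $C_2$. Every batch then has size at least $16p/\kappa$.

### C.1 An error norm that needs no covering

For a bounded function $f$ of the state, define

$$[f]_1=(\mathbb E_{d_1}|f|^p)^{1/p},\qquad[f]_h=\sup_x\big(P_{h-1}|f|^p(x)\big)^{1/p}\quad(h\ge2).$$

For a function $g$ of $(s,a)$, let $[g]_h=[\max_a|g(\cdot,a)|]_h$. These are monotone seminorms, bounded by the sup norm. They satisfy

$$\|P_hf\|_\infty\le[f]_{h+1},\qquad\big(\mathbb E_\pi|g(x_h)|^p\big)^{1/p}\le[g]_h\quad\text{for every }\pi.\tag{8}$$

**Lemma C.1.** *Let $\psi$ be a fixed map from state-action pairs to the unit ball of $\mathbb R^d$. Let $w$ be a random vector with $\|v^\top w\|_{L_p}\le\beta$ for every unit vector $v$. Then $[\psi^\top w]_h\le15\beta$ with probability at least $1-e^{-p}$.*

*Proof.* Let $f\ge0$ be bounded and write $P_{h-1}f=\phi^\top z$. Then

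$$\|P_{h-1}f\|_\infty^2\le\|z\|_2^2\le\kappa^{-1}\mathbb E_\mu(P_{h-1}f)^2(x_{h-1})\le\kappa^{-1}\|P_{h-1}f\|_\infty\,\mathbb E_\mu f(s_h).$$

Hence $[g]_h^p\le\kappa^{-1}\mathbb E_\mu\max_a|g(s_h,a)|^p$. This is immediate for $h=1$.

If $m=\log A$, bounding the maximum by a sum gives $\mathbb E[\psi^\top w]_h^p\le A\beta^p/\kappa\le(e\beta)^p$.

If $m=d$, a $1/2$-net of the unit sphere gives $\mathbb E[\psi^\top w]_h^p\le\mathbb E\|w\|_2^p\le5^d(2\beta)^p\le(2e\beta)^p$.

In both cases, Markov's inequality and $2e^2<15$ finish the proof. ∎

**Lemma C.2 (Fresh batch).** *Fix $h$, a bounded $f$ and a pair $x$, and take an independent batch of size $n\ge16p/\kappa$. Each of $[(\widehat P_h-P_h)f]_h$ and $|(\widehat P_h-P_h)f(x)|$ is at most*

$$43\sqrt{p/(\kappa n)}\;[f]_{h+1},$$

*except with probability $2e^{-p}$.*

*Proof.* By Lemma E.1, $G_h\succeq\frac{\kappa n}2I$ except with probability $e^{-p}$. Condition on pairs $(x_h^\tau)_\tau$ for which this holds. The variables $\eta_h^\tau(f)$ are then independent and centered, with $L_p$ norm at most $2[f]_{h+1}$.

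Let $w=G_h^{-1}\sum_\tau\phi_h^\tau\eta_h^\tau(f)$. For a unit vector $v$, we have $\sum_\tau(v^\top G_h^{-1}\phi_h^\tau)^2\le2/(\kappa n)$. Lemma E.3(a) gives

$$\|v^\top w\|_{L_p}\le\sqrt{8p/(\kappa n)}\,[f]_{h+1}.$$

By (3), the first claim follows from Lemma C.1 and the second from Markov's inequality. ∎

Every target in Algorithms 1 and 2 is determined before its batch is opened. So Lemma C.2 applies conditionally on the earlier batches. We will use at most $5KH$ events, each failing with probability at most $2e^{-p}$. Their total failure probability is below $\delta/2$, and we work on their intersection.

### C.2 The recursive solver

For a task $(I,F,U,W)$, let $V^\circ$ be the values of the exact solution of (2). Define the *radius* of the task and the *residual* of $Q$ by

$$R=\max_{h\in I}[V^\circ_{h+1}-U_{h+1}]_{h+1},\qquad\mathrm{res}(Q)=\sum_{h\in I}\big[Q_h-F_h-P_h(V^Q_{h+1}-U_{h+1})\big]_h .$$

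By (8) and backward induction,

$$[V_h^Q-V_h^\circ]_h\le\sum_{t\in I,\ t\ge h}\big[Q_t-F_t-P_t(V^Q_{t+1}-U_{t+1})\big]_t .\tag{9}$$

**Lemma C.3.** *Algorithm 1 uses at most $32C_1|I|^2p/\kappa$ trajectories and returns $Q$ with $\mathrm{res}(Q)\le\alpha R$, where $\alpha=1/24$.*

*Proof.* **Cost.** Let $N_\ell$ be the largest cost over intervals of length at most $4^\ell$, in units of $C_1p/\kappa$. Then $N_0\le2$ and $N_\ell\le8N_{\ell-1}+8\cdot16^{\ell-1}$. Hence $N_\ell\le2\cdot16^\ell$, and we may take $4^\ell\le4|I|$.

**Accuracy.** Choose $C_1$ with $86/\sqrt{C_1}\le\alpha^2$. We use induction on $|I|$. For $|I|=1$, the claim follows from Lemma C.2.

For $|I|>1$, we show that each block contributes at most $6\alpha^2R$ to the residual. Four blocks then contribute at most $24\alpha^2R=\alpha R$.

Consider a block $B$, and assume the bound for the later blocks. Let $V'$ and $R'$ be the exact values and the radius of the task $(B,F,U,W)$, with the current $W$. Join its exact solution to the outputs on the later blocks, and apply (9). This shows that $V'$ is within $\alpha R$ of $V^\circ$, so $R'\le2R$.

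*Predict.* By induction and (9), $\widetilde V$ is within $\alpha R'$ of $V'$. It is therefore within $2R'$ of $U$.

*Re-anchor.* Lemma C.2 gives

$$\sum_{h\in B}\big[(\widehat P_h-P_h)(\widetilde V_{h+1}-U_{h+1})\big]_h\le\frac{43}{\sqrt{C_1}}\cdot2R'\le\alpha^2R'.$$

For every function $f$,

$$F'_h+P_h(f-\widetilde V_{h+1})=F_h+P_h(f-U_{h+1})+(\widehat P_h-P_h)(\widetilde V_{h+1}-U_{h+1}).$$

So the residuals of any $Q$ in the old and new tasks on $B$ differ by at most $\alpha^2R'$. By (9), the exact values of the new task are within $\alpha^2R'$ of $V'$. Its radius is thus at most $(\alpha+\alpha^2)R'\le2\alpha R'$.

*Correct.* By induction, the output has residual at most $2\alpha^2R'$ in the new task. Its residual in the old task is at most $3\alpha^2R'\le6\alpha^2R$. ∎

### C.3 The worst-case bound

By (7), Lemma C.3 and $J\le C\iota$, Step 2 uses at most $K/4$ trajectories. Steps 4 to 6 use at most $3K/4$.

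Consider one round of Step 2, and let $E=\max_h[U_h-V_h^\star]_h$ at its start. By Lemma C.2,

$$a:=\sum_h[(\widehat P_h-P_h)U_{h+1}]_h\le\omega(H+E),\qquad\text{where }\ \omega\le C\bar\varepsilon/H\le1/8 .$$

Let $\mathrm{Res}(Q)=\sum_h[Q_h-r_h-P_hV^Q_{h+1}]_h$ be the residual in the true Bellman equation. It differs from the residual in this round's task by at most $a$. By (9), that task has radius at most $E+a$. Lemma C.3 gives

$$\mathrm{Res}(Q)\le a+\frac{E+a}{24}\le2\omega H+\frac E2 .$$

By (9) again, the next value of $E$ is at most $\mathrm{Res}(Q)$. Initially $E\le H$. So after $J$ rounds,

$$\max_h[U_h-V_h^\star]_h\le\mathrm{Res}(Q)\le4\omega H+H/K\le C\bar\varepsilon.\tag{10}$$

By (4) and (8), the greedy policy of $Q$ has suboptimality at most $C\bar\varepsilon$. If $\bar\varepsilon>c_0$, this is also at most $C\bar\varepsilon^2/c_0$, and the theorem follows.

### C.4 The instance-dependent bound

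Assume now that $\bar\varepsilon\le c_0$. Clipping does not increase the distance from $U$ to $V^\star$.

**Step 1: the weights.** Let $\sigma_h^2=\max\{1,\mathrm{Var}_h(U_{h+1})\}$. By (10),

$$|\sigma_h-\sigma_h^\star|\le[U_{h+1}-V^\star_{h+1}]_{h+1}\le1,$$

so $\sigma_h\le2\sigma_h^\star$.

The pairs $x_h^\tau$ in the weighted regression are independent of the batch that defines $\widehat\sigma_h$. Apply the pointwise part of Lemma C.2 to $U_{h+1}$ and $U_{h+1}^2$ at each of these pairs. This gives $|\widehat\sigma_h^2-\sigma_h^2|\le C\bar\varepsilon\le1/2$ there. Hence

$$\tfrac12\sigma_h^2(x_h^\tau)\le\widehat\sigma_h^2(x_h^\tau)\le6\sigma_h^{\star2}(x_h^\tau).$$

Next apply Lemma E.1 to $\phi/\sigma_h^\star$, with $\lambda=\kappa/H^2$. We obtain $\widehat\Lambda_h\succeq\Lambda_h^\star/96$, and therefore

$$\Gamma_h\le C\sqrt p\,\|\phi\|_{\Lambda_h^{\star-1}}\le C\bar\varepsilon/H.\tag{11}$$

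**Step 2: pessimism.** Fix $h$. The events of Step 1 for this $h$ depend only on the earlier batches and the pairs $(x_h^\tau)_\tau$. Condition on these. Put

$$\zeta_h=\phi^\top\widehat w_h-P_hU_{h+1}=\phi^\top\widehat\Lambda_h^{-1/2}w,\qquad w=\widehat\Lambda_h^{-1/2}\sum_\tau\frac{\phi_h^\tau\,\eta_h^\tau(U_{h+1})}{\widehat\sigma_h^2(x_h^\tau)}.$$

For a unit vector $v$, the quantity $v^\top w$ is a sum of independent centered terms with total variance at most $2$. Each term is at most $CH^2/\sqrt{\kappa K}\le C/\sqrt p$ in absolute value. So Lemma E.3(b) gives $\|v^\top w\|_{L_p}\le C\sqrt p$.

Apply Lemma C.1 with $\psi=\widehat\Lambda_h^{-1/2}\phi/\|\phi\|_{\widehat\Lambda_h^{-1}}$. For large $C_2$, it gives $[\zeta_h/\Gamma_h]_h\le1/e$. Since $(y-1)_+\le y^p$ for $y\ge0$, (8) and (11) show that every policy $\pi'$ satisfies

$$\sum_h\mathbb E_{\pi'}(|\zeta_h|-\Gamma_h)_+\le C\bar\varepsilon\,e^{-p}\le C\bar\varepsilon^2.\tag{12}$$

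We also have $\sum_h[\zeta_h-\Gamma_h]_h\le2\sum_h\|\Gamma_h\|_\infty\le C\bar\varepsilon$.

**Step 3: the last pass.** The Bellman residual of $\widehat Q_h$ is

$$\xi_h=\zeta_h-\Gamma_h+\chi_h,\qquad\chi_h=(\widehat P_h-P_h)(\widehat V_{h+1}-U_{h+1}).$$

Let $X=\sum_h[\chi_h]_h$, which is finite. By (9) and (10), $[\widehat V_h-U_h]_h\le X+C\bar\varepsilon$ for all $h$. Lemma C.2 then gives

$$X\le CH\sqrt{\frac{pH}{\kappa K}}\,(X+\bar\varepsilon)\le C\bar\varepsilon\,(X+\bar\varepsilon).$$

For small $c_0$, this implies $X\le C\bar\varepsilon^2$. Combining (4), (8), (11) and (12),

$$v^\pi-v^{\widehat\pi}\le2\sum_h\mathbb E_\pi\Gamma_h+2X+C\bar\varepsilon^2\le C\big(\sqrt p\,\mathcal I(\pi)+\bar\varepsilon^2\big).$$

This is also at most $C\bar\varepsilon$, because $\mathcal I(\pi)\le H^2/\sqrt{\kappa K}$ and $\bar\varepsilon\le1$. ∎

## D Proofs of the Lower Bounds

### D.1 Construction

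Let $k_{\max}=\min\{d-4,\lfloor\log_2(A-1)\rfloor-1\}$. Then $k_{\max}\ge\max\{1,m/3\}$. Fix an integer $1\le k\le k_{\max}$, put $n=d-k-3\ge1$, and set

$$\rho=48k\kappa,\qquad q=\frac14\min\Big\{1,\frac1{\rho H}\Big\},\qquad\gamma=\min\Big\{\frac1{8kH},\ \frac14\sqrt{\frac q{\rho K}}\Big\},\qquad\rho_0=\min\Big\{\frac12,\frac1{32K\gamma}\Big\}.$$

Note that $\rho<1/2$. The instances are indexed by $u=(u_1,\dots,u_H)$ with $u_h\in\{\pm1\}^k$.

**States.** There is one live state $o$, and there are $2n$ dead states $z_{\pm1},\dots,z_{\pm n}$. The initial state is $o$ with probability $1/2$. Otherwise it is a uniformly random dead state.

**Actions.** The actions are the pairs $(b,y)\in\{\pm1\}^k\times\{0,1\}$ and the idle action $(0,0)$. There are $2^{k+1}+1\le A$ of them.

**Features.** In $\mathbb R^3\times\mathbb R^k\times\mathbb R^n$, with $f_1,\dots,f_n$ the standard basis of $\mathbb R^n$,

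$$\phi(o,(b,y))=\tfrac12\big(1,\,y,\,0,\ b/\sqrt k,\ 0\big),\qquad\phi(z_{\pm i},\cdot)=\tfrac12\big(0,\,0,\,1,\ 0,\ \pm f_i\big).$$

**Rewards.** We take $\theta_h=(1,0,0,0,0)$. The reward is $1/2$ at $o$ and $0$ elsewhere.

**Transitions.** To *exit* means to move to a uniformly random dead state. Dead states always exit. At $o$, the action $(b,y)$ exits with probability

$$qy+k\gamma-\gamma\langle b,u_h\rangle\in[qy,\,1/2],$$

and otherwise stays at $o$.

These transitions are linear. Put $\beta_h=2(k\gamma,\,q,\,1,\,-\gamma\sqrt k\,u_h,\,0)$, and take $\nu_h(z_{\pm i})=\beta_h/(2n)$ and $\nu_h(o)=(2,0,2,0,0)-\beta_h$. Then $\sum_s\|\nu_h(s)\|_2\le4.2\le\sqrt d$.

**Behavior policy.** At $o$, draw $b$ uniformly from $\{\pm1\}^k$. Play $(b,1)$ with probability $\rho$, play $(b,0)$ with probability $\rho_0$, and idle otherwise.

**Coverage.** Under $\mu$, the exit probability at $o$ is $\rho q+k\gamma\le1/(2H)$. So at every step, the state is $o$ with probability at least $1/4$ and is dead with probability at least $1/2$.

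Live and dead states use disjoint coordinates. The dead block of $\Sigma_h$ is at least $I/(8d)\succeq\kappa I$. Given the state $o$, the second moment of $(1,y,b/\sqrt k)$ is block diagonal, with blocks

$$\begin{pmatrix}1&\rho\\\rho&\rho\end{pmatrix}\succeq\frac\rho3I\qquad\text{and}\qquad\frac{\rho+\rho_0}kI .$$

So the live block of $\Sigma_h$ is at least $\frac\rho{48k}I=\kappa I$, and Assumption 2.1 holds.

### D.2 Proof of Theorem 3.3

**Reduction to testing.** The optimal policy plays $(u_h,0)$ and never exits from $o$. For a policy $\pi$, let $\bar b_h$ be the mean of $b$ under $\pi_h(\cdot\mid o)$. Its exit probability at step $h$ is at least

$$\ell_h=\gamma\sum_{i=1}^k(1-\bar b_{h,i}u_{h,i})\in[0,2k\gamma].$$

Let $L=\sum_{h\le H/2}\ell_h\le1$. Starting from $o$, the policy exits within the first $\lfloor H/2\rfloor$ steps with probability at least $1-e^{-L}\ge L/2$. It then loses at least $H/4$ in reward. Hence $v^\star-v^\pi\ge HL/16$.

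**Testing error.** Let $u$ and $u'$ differ only in coordinate $(h,i)$. Write $\mathsf H^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$.

The two trajectory laws differ only in the transition at step $h$. So their squared Hellinger distance is the expectation of that between the two transitions. At a non-idle action in $o$, the exit probabilities differ by $2\gamma$.

- For $y=1$, both lie in $[q,1/2]$, which gives $\mathsf H^2\le\gamma^2/(2q)+\gamma^2\le\gamma^2/q$.
- For $y=0$, we use $\mathsf H^2\le\mathrm{TV}=2\gamma$.

By subadditivity, the two laws of the dataset satisfy

$$\mathsf H^2\le K(\rho\gamma^2/q+2\rho_0\gamma)\le1/8,\qquad\mathrm{TV}\le\sqrt{2\mathsf H^2}\le1/2 .$$

**Conclusion.** Draw $u$ uniformly, as in Assouad's method. For any learner, pairing $u$ with $u'$ gives $\mathbb E[1-\bar b_{h,i}u_{h,i}]\ge1/2$. So $\mathbb EL\ge Hk\gamma/6$. Also,

$$\frac{k^2q}\rho=\frac14\min\Big\{\frac k{48\kappa},\ \frac1{48^2\kappa^2H}\Big\}.$$

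Therefore

$$\max_u\mathbb E[v^\star-v^{\widehat\pi}]\ge\frac{H^2k\gamma}{96}\ge c\min\{H,\varepsilon(k)\}.\tag{13}$$

Taking $k=k_{\max}$ proves the theorem. ∎

### D.3 Proof of Theorem 3.5

Take $k=1$. The lower bound is (13), so it remains to bound $\mathcal I(\pi^\star)$.

Every pair visited by $\pi^\star$ has $\sigma_h^\star=1$. If its feature $\phi$ occurs under $\mu$ with probability at least $t$, then $\Lambda_h^\star\succeq Kt\,\phi\phi^\top$. Hence $\|\phi\|^2_{\Lambda_h^{\star-1}}\le1/(Kt)$.

For the pair $(o,(u_h,0))$, we can take $t=\rho_0/8$. For a dead state, we can take $t=1/(4d)\ge\kappa$. So

$$\mathcal I(\pi^\star)\le H\max\Big\{16\sqrt\gamma,\ \frac4{\sqrt{\kappa K}}\Big\}\le C\sqrt{\varepsilon(1)} .$$

The last step uses $H^2\gamma\le C\varepsilon(1)$ and $H/\sqrt{\kappa K}\le\varepsilon(1)/\sqrt H\le\sqrt{\varepsilon(1)}$.

For the second statement, $\kappa\le1/H$ gives $\varepsilon(1)=H^2/\sqrt{\kappa K}$. Let $C'$ be a large constant. Since $M\le c\sqrt H$, we can choose $K\le H^4/\kappa$ with

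$$C'M^2\le\varepsilon(1)\le2C'M^2\le H.$$

Then $M\,\mathcal I(\pi^\star)$ is at most half of the lower bound (13). Hence

$$R\ge cK\varepsilon(1)=\frac{cH^4}{\kappa\,\varepsilon(1)}\ge\frac{c'H^4}{M^2\kappa}.\qquad∎$$

### D.4 The comparisons in Section 3.3

**The bound (1) is not minimax optimal.** Take $k=1$ and replace $\rho_0$ by $0$. Coverage still holds. Let $v$ be the unit vector in the $b$ coordinate, so that $|v^\top\mathbb E_{\pi^\star}\phi(x_h)|=1/4$.

In the data, only actions with $y=1$ have $v^\top\phi\ne0$, and their variance is at least $q(H-h)^2/8$. So for $h<H$, we have $v^\top\Lambda_h^\star v\le2K\rho/(q(H-h)^2)$. By Jensen's inequality and Cauchy–Schwarz,

$$\mathcal I(\pi^\star)\ge\sum_h\|\mathbb E_{\pi^\star}\phi(x_h)\|_{\Lambda_h^{\star-1}}\ge cH^2\sqrt{\frac q{\rho K}}\ge c\,\varepsilon(1).$$

At $\kappa=1/(100d)$, the ratio $\sqrt d\,\varepsilon(1)/\varepsilon(d)$ is of order $\sqrt{\min\{d,H\}}$.

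**Independent transitions.** The condition $\rho q\le1/(4H)$ was used only to keep the behavior policy at $o$. If the state at every step is instead drawn afresh from $d_1$, we may take $q=1/4$. The argument of Appendix D.2 then gives the lower bound $c\min\{H,\sqrt{mH^4/(\kappa K)}\}$.

## E Auxiliary Lemmas

**Lemma E.1 (Matrix Chernoff; Tropp, 2012).** *Let $\psi_1,\dots,\psi_n$ be i.i.d. in the unit ball of $\mathbb R^d$, with $\Sigma=\mathbb E\psi_1\psi_1^\top\succeq\lambda I$ and $\lambda>0$. Then $\sum_i\psi_i\psi_i^\top\succeq\frac n2\Sigma$, except with probability $de^{-\lambda n/8}$.*

**Lemma E.2 (Bousquet, 2002).** *Let $Z_1,\dots,Z_K$ be i.i.d. centered vectors with $\|Z_1\|_2\le b$, and suppose $\mathbb E\langle v,Z_1\rangle^2\le s^2$ for every unit vector $v$. With probability at least $1-e^{-t}$,*

$$\Big\|\sum_\tau Z_\tau\Big\|_2\le2\sqrt{K\,\mathbb E\|Z_1\|_2^2}+s\sqrt{2Kt}+\tfrac43bt .$$

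Indeed, for $Y=\sup_{\|v\|_2=1}\sum_\tau\langle v,Z_\tau\rangle$, Bousquet's inequality gives $Y\le\mathbb EY+\sqrt{2t(Ks^2+2b\,\mathbb EY)}+bt/3$. The stated form follows from $\sqrt{4tb\,\mathbb EY}\le\mathbb EY+bt$ and $\mathbb EY\le\sqrt{K\,\mathbb E\|Z_1\|_2^2}$.

**Lemma E.3 (Moment inequalities).** *Let $X_1,\dots,X_n$ be independent and centered, and let $p\ge2$.*

*(a) (Rio, 2009.) $\|\sum_iX_i\|_{L_p}^2\le(p-1)\sum_i\|X_i\|_{L_p}^2$.*

*(b) (Bernstein.) If $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le s^2$, then $\|\sum_iX_i\|_{L_p}\le C(s\sqrt p+bp)$.*
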